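# Sharp Approximation Orders for Shallow Structured Deep Kernel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Deep Kernel Networks (SDKNs) have no biases: their activation functions are kernel expansions around propagated data points, called centers. Wenzel, Santin and Haasdonk showed that one activation layer and two centers give universal approximation. We determine the cost of this economy.

For the Gaussian and the basic Matérn kernel, we prove that shallow SDKNs approximate ridge functions, away from the centers, no better than univariate polynomials of comparable degree. This holds in every dimension, for any fixed number of centers, and without bounds on the weights. In particular, approximating a single ReLU neuron whose kink misses the centers to accuracy $\epsilon$ requires width of exact order $1/\epsilon$. With biases, or with a second activation layer, width $O(\log^2(1/\epsilon))$ suffices. For the Matérn kernel we also find the sharp joint order $1/(wM)$ in the width $w$ and the number $M$ of centers. Universality itself is shown to hold for every nonconstant continuous positive definite radial kernel.

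## 1 Introduction

The deep kernel representer theorem [2] places the centers of each layer of a kernel network at the images of the data points. The SDKNs of [18] use this principle to build networks with trainable activation functions. Only a few data points are kept as centers, and they are chosen before training. A neuron can therefore be rotated and dilated, but it cannot be shifted freely.

By [18, Section 4.2], this does not obstruct universality. Two centers and one activation layer suffice, under a density condition on the kernel. That paper leaves open which kernels satisfy the condition, and it asks for approximation rates. We address the following questions (see Table 1):

1. **Kernels.** Which kernels give universal approximation in the width? All nonconstant continuous positive definite radial kernels do. See Section 3.1.
2. **Width.** Can dilations replace biases efficiently? For the Gaussian and the basic Matérn kernel they cannot, and the loss is exponential already for one ReLU neuron. See Sections 3.2 and 3.3.
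3. **Centers.** Do more centers remove the loss? If they are chosen before the target, they gain only a power of $M$. See Section 3.4.
4. **Depth.** Does one more layer remove the loss? It does, with any two centers. See Section 3.5.

| Model of width $w$ | Gaussian | Basic Matérn | Reference |
|---|---|---|---|
| Depth 1, fixed centers off the kink | $\asymp 1/w$ | $\asymp 1/w$ | Theorem 4 |
| Depth 1, best $M$ centers, worst neuron | $\gtrsim 1/(wM^2)$ | $\asymp 1/(wM)$ | Theorem 5 |
| Shallow network with biases | $O(e^{-c\sqrt w})$ | $0$ for $w\ge6$ | Theorem 6 |
| Depth 2, any two centers | $O(e^{-c\sqrt w})$ | $0$ for $w\ge300$ | Theorem 6 |

*Table 1: Uniform distance from one ReLU neuron to each model class.*

The main result is the lower bound in Theorem 2, which is proved in Section 4. The difficulty is that neurons with arbitrarily large coefficients and almost equal parameters may cancel. We control cancellation between directions by differential operators, and cancellation between scales by counting sign changes under the heat flow.

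## 2 Kernel networks and polynomials

### 2.1 Setup and notation

Let $\Omega=[0,1]^d$, and let $Z=\{z_1,\dots,z_M\}\subset\Omega$ consist of $M\ge2$ distinct centers. We write the kernel as $\varphi(t-t')$ with an even function $\varphi:\mathbb R\to\mathbb R$.

An SDKN of depth $L$ alternates $L+1$ linear maps with $L$ activation layers. A neuron that receives the scalar function $y$ returns
$$x\mapsto\sum_{i=1}^M\alpha_i\,\varphi\big(y(x)-y(z_i)\big).$$
As in [18, Section 4], all linear maps and all real coefficients are admitted. We denote by $\mathcal F_{L,w}(Z)$ the scalar-valued SDKNs with at most $w$ neurons per activation layer. Thus $\mathcal F_{1,w}(Z)$ consists of the functions
$$s(x)=\sum_{j=1}^w\sum_{i=1}^M\alpha_{ij}\,\varphi\big(a_j\cdot(x-z_i)\big),\qquad a_j\in\mathbb R^d,\ \alpha_{ij}\in\mathbb R.$$

Distances and closures refer to the supremum norm on $\Omega$. For a unit vector $\nu$ and $b\in\mathbb R$, the ReLU neuron is $\psi_{\nu,b}(x)=(\nu\cdot x-b)_+$. The letters $c,C$ denote positive constants that may change from line to line.

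### 2.2 Approximation with polynomials

Let $E_m(g;I)$ be the uniform distance on an interval $I$ from $g$ to the polynomials of degree at most $m$. We use Jackson's theorem [5] and Bernstein's lower bound for $|t|$ [1] in the forms
$$E_m(g;I)\le \frac{C\,|I|\operatorname{Lip}(g)}{m+1},\qquad E_m(t_+;[-r,r])\ge\frac{c\,r}{m+1},\tag{1}$$
with absolute constants.

A function has *at most $N$ sign changes* if it does not take nonzero values of alternating signs at $N+2$ increasing points. For a continuous function $g$ this gives points $y_1<\dots<y_p$, $p\le N$, such that $g(y)\prod_i(y-y_i)$ has constant sign.

### 2.3 Related work

Obtaining polynomials from small weights is classical, both for neural networks [14] and as the flat limit of kernels [6]. Our main theorem is a converse: for ridge functions, and away from the centers, no other choice of weights gives a better algebraic order.

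Lower bounds such as [7, 13] exploit the difficulty of approximating a multivariate function by few ridge functions. They give no information when the target is itself one ridge function.

The closest earlier result is the inequality of Borwein and Erdélyi [3],
$$|f'(0)|\le(2n-1)\|f\|_{L^\infty(-1,1)}\quad\text{for } f(t)=c_0+\sum_{j=1}^nc_je^{\mu_jt},\quad c_j,\mu_j\in\mathbb R .$$
It yields the order $1/w$ for the Matérn kernel when $d=1$. It does not cover Gaussians with several centers and widths, nor general center sets in higher dimensions, where the restriction of a neuron to a line can be centered anywhere.

Erdélyi [8] treats Gaussians of equal width. For free centers and widths, direct theorems are given in [9], and [19] shows that a proposed Bernstein inequality fails for $d\ge2$. Univariate Gaussian approximation is also studied in [20]. We prove the univariate estimate that we need (Lemma 8) in full, but claim no priority for it. Our contribution is the multivariate comparison theorem and its consequences.

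Several tools are borrowed. The count of sign changes of Gaussian sums follows [11]. Testing a function against a polynomial with the same signs goes back to Gelfond in the harmonic setting; see [15]. The elimination of ridge functions by differential operators is standard [16], and the cutoff functions in Section 4.3 are those of Ehrenpreis; see [10].

## 3 Analysis of approximation properties

### 3.1 Universal approximation for all kernels

The first result shows that the density condition in [18, Assumption 2] is automatic. Hence the universality theorem of [18, Section 4.2] holds for every kernel considered here. The proof is a variant of Wiener's Tauberian argument.

**Proposition 1 (Density of dilations).** *If $\varphi$ is continuous, even, positive definite and nonconstant, then $\operatorname{span}\{\varphi(a\,\cdot):a>0\}$ is dense in $C([0,1])$.*

*Proof.* Let a finite signed measure $\mu$ on $[0,1]$ annihilate all dilations. Letting $a\to0$ gives $\mu([0,1])=0$.

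By Bochner's theorem, $\varphi(t)=\int\cos(t\xi)\,d\mu_0(\xi)$ with a finite positive measure $\mu_0$. Averaging the dilations with a Gaussian weight shows that $\mu$ also annihilates all dilations of $\Phi(t)=\int e^{-t^2\xi^2}d\mu_0(\xi)$. The function $u(y)=\Phi(e^y)-\Phi(e^{y+1})$ is nonnegative and has integral $\mu_0(\mathbb R\setminus\{0\})\in(0,\infty)$. Moreover,
$$\int_{(0,1]}u(y+\log t)\,d\mu(t)=0\qquad(y\in\mathbb R).$$
Since $\hat u\ne0$ near the origin, $\zeta\mapsto\int_{(0,1]}t^\zeta d\mu(t)$ vanishes on a segment of the imaginary axis. This function is holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the axis, so it vanishes identically by reflection. All moments of $\mu$ are therefore zero. ∎

### 3.2 Comparison with polynomials

For the quantitative results we consider the two kernels that serve as examples in [18, Section 4.2]. The following assumption is in force from now on.

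**Assumption 1.** One of the following holds:

1. $\varphi(t)=e^{-t^2}$ is the Gaussian, and we put $n=wM$.
2. $\varphi(t)=e^{-|t|}$ is the basic Matérn kernel, and we put $n=w$.

**Theorem 2 (Comparison with polynomials).** *Let $\nu$ be a unit vector, $I=\{\nu\cdot x:x\in\Omega\}$ and $g\in C(I)$.*

*(a) For $w\ge2$,*
$$\operatorname{dist}\big(g(\nu\cdot x),\mathcal F_{1,w}(Z)\big)\le E_{w-2}(g;I).$$

*(b) Let $f\in C(\Omega)$ be such that $f(x)-g(\nu\cdot x)$ is affine on a ball $B(x_0,r_0)\subset\Omega$. Put $b=\nu\cdot x_0$, and let $0<\delta\le r_0$ satisfy $|\nu\cdot z_i-b|\ge\delta$ for all $i$. Then, for all $w\geq 1$,*
$$E_{4n}\big(g;[b-\kappa\delta,b+\kappa\delta]\big)\le2\operatorname{dist}\big(f,\mathcal F_{1,w}(Z)\big)+2^{-n}\max_{x\in\Omega,\ |\nu\cdot x-b|\le\delta}|f(x)|,$$
*where $\kappa\in(0,1)$ depends only on $d$ and $r_0$.*

**Remark.** Fix $Z$ and a noninteger $r>0$. By the direct and inverse theorems for polynomials [5], a profile $g\in C^r(I)$ is approximated at the rate $w^{-r}$. Conversely, this rate forces $g$ to be $C^r$ near every interior point of $I$ other than the points $\nu\cdot z_i$. Thus a shallow SDKN can adapt to a ridge singularity only if the singular hyperplane contains a center.

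Part (b) is proved in Section 4. Part (a) follows from the next lemma, a polynomial version of the symmetric decomposition in the appendix of [18].

**Lemma 3 (Ridge polynomials).** *If $p$ is a polynomial of degree at most $2m$ and $a\in\mathbb R^d$, then $p(a\cdot x)$ lies in the closure of $\mathcal F_{1,2m+1}(Z)$.*

*Proof.* By perturbing $a$, we may assume that $t_1=a\cdot z_1$ and $t_2=a\cdot z_2$ differ. The polynomials of degree at most $2m$ that are even about $t_i$ form a space of dimension $m+1$. A polynomial in both spaces is periodic, hence constant. Counting dimensions gives $p(t)=p_1(t-t_1)+p_2(t-t_2)$ with even $p_1,p_2$ of degree at most $2m$.

Put $\sigma_k=\sqrt{k\varepsilon}$ for the Gaussian and $\sigma_k=k\varepsilon$ for the Matérn kernel. Then $\varphi(\sigma_kt)=\varphi(\sigma_1t)^k$. As $\varepsilon\to0$, the function $(1-\varphi(\sigma_1t))/\varepsilon$ tends locally uniformly to $t^2$ or $|t|$, respectively. So $p_1$ and $p_2$ are limits of combinations of $\varphi(\sigma_kt)$, $0\le k\le2m$. The same $2m+1$ weights $\sigma_ka$ serve both centers. ∎

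### 3.3 Approximation order in the width

We say that $f$ has a *kink* along the hyperplane $H=\{\nu\cdot x=b\}$ if, on some ball in $\Omega$ centered on $H$, it equals an affine function plus a nonzero multiple of $\psi_{\nu,b}$.

**Theorem 4 (Sharp order in the width).** *Let $w\ge2$.*

1. *With $\nu,b,r_0,\delta$ as in Theorem 2(b),*
$$c(d,r_0)\,\frac\delta n\le\operatorname{dist}\big(\psi_{\nu,b},\mathcal F_{1,w}(Z)\big)\le\frac{C(d)}w .$$
2. *If $f\in C(\Omega)$ has a kink along a hyperplane that misses $Z$, then $\operatorname{dist}(f,\mathcal F_{1,w}(Z))\ge c(f,Z)/w$.*
3. *There is a Lipschitz ridge function $f_*$ such that, for every $M$ and every set $Z$ of $M$ centers,*
$$\frac{c(d,M)}w\le\operatorname{dist}\big(f_*,\mathcal F_{1,w}(Z)\big)\le\frac Cw .$$

*Proof.* The upper bounds follow from Theorem 2(a) and (1).

1. Theorem 2(b) and (1) give $2\operatorname{dist}\ge c\delta/n-2^{-n}\delta$. This proves the claim for $n\ge n_0(d,r_0)$. For smaller $n$, replace $w$ by $n_0w$, which can only decrease the distance.
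2. In the same way, $2\operatorname{dist}\ge c(f,Z)/w-2^{-w}\|f\|_\infty$. Small $w$ are again covered by monotonicity.
3. Let $b_k=\frac14+2^{-k}$ and $f_*(x)=\sum_{k\ge1}2^{-k}(x^{(1)}-b_k)_+$. For $\delta=2^{-M-3}$, the intervals $(b_k-\delta,b_k+\delta)$, $k\le M+1$, are disjoint, and each contains exactly one kink. One of them contains no $z_i^{(1)}$. Apply Theorem 2(b) there with $r_0=\frac14$ and argue as before. ∎

Every ReLU network that is not affine on $\Omega$ has a kink, whatever its depth. If the centers are drawn from a density, part 2 therefore applies to it almost surely. Part 3 shows that the order $1/w$ persists even if the $M$ centers are optimized for the target.

### 3.4 Approximation order in the number of centers

To measure the benefit of centers chosen before the target, let
$$e(w,M)=\inf_{|Z|=M}\ \sup_{\nu,b}\ \operatorname{dist}\big(\psi_{\nu,b},\mathcal F_{1,w}(Z)\big).$$

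**Theorem 5 (Width versus centers).** *Let $w\ge6$ and $M\ge2$. With constants depending only on $d$,*
$$\frac c{wM}\le e(w,M)\le\frac C{wM}\quad\text{(Matérn)},\qquad \frac c{wM^2}\le e(w,M)\le\frac Cw\quad\text{(Gaussian)}.$$

*Proof.* Given $Z$, some $b\in[\frac14,\frac34]$ has distance at least $1/(8M)$ from all $z_i^{(1)}$. The lower bounds follow from Theorem 4 with $r_0=\frac14$. The bound $C/w$ holds for both kernels by Theorem 2(a). It remains to prove the Matérn upper bound for $M\ge M_0(d)$.

1. *Centers.* Place the centers along the edges of the cube, including all vertices, with spacing at most $\delta=C(d)/M\le\frac14$. For any $\nu$, every closed subinterval of $I=[\alpha,\beta]$ of length $\delta$ contains a projected center. Affine functions cost three neurons by Lemma 3. We may therefore assume $b\in I$ and, after replacing $(\nu,b)$ by $(-\nu,-b)$ if necessary, $\beta-b\ge2\delta$.

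2. *Reflections.* Start with $b_0=b$. If $\beta-b_k>6\delta$, pick a projected center $t_k\in[b_k+\delta,b_k+2\delta]$ and put $b_{k+1}=2t_k-b_k$. Otherwise pick a projected center $t_k\in[\beta-\delta,\beta]$ and stop. Then $\ell_k=t_k-b_k\in[\delta,6\delta]$, and the $t_k$ are $2\delta$-separated. With $H_k(t)=(\ell_k-|t-t_k|)_+$, the function
$$(t-b)_+-\sum_k(-1)^kH_k(t)-\sum_k(-1)^k|t-t_k|$$
has no jump of slope inside $I$, so it is affine there. The last sum is approximated arbitrarily well by two neurons, as in Lemma 3.

3. *Hat functions.* Put $q_k=e^{-|t-t_k|/\delta}$. Then $H_k=\delta q_k\,h_k(q_k)$, where $h_k(q)=(\ell_k/\delta+\log q)_+/q$. This function vanishes for $q\le e^{-6}$, and its Lipschitz constant on $[0,1]$ is bounded absolutely. By (1), there is a polynomial $p_k$ of degree at most $w-6$ with
$$|H_k-\delta q_kp_k(q_k)|\le C\delta q_k/w.$$
All these approximants use the same $w-5$ weights $j\nu/\delta$, $1\le j\le w-5$. Since $\sum_kq_k\le C$, the total error is at most $C\delta/w$. ∎

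### 3.5 The effect of biases and of depth

**Theorem 6 (Exponential separation).** *The neuron $\psi_{\nu,b}$ is approximated with error at most $Ce^{-c\sqrt w}$, with constants independent of $w$, by each of the following classes:*

1. *shallow networks $\sum_{j\le w}\alpha_j\varphi(a_j\cdot x-b_j)$ with biases;*
2. *$\mathcal F_{1,w}(Z)$, if $\nu\cdot z_i=b$ for some $i$;*
3. *$\mathcal F_{2,w}(Z)$, for any $Z$.*

*For the Matérn kernel, the distance is zero for $w\ge6$ in the first two cases and for $w\ge300$ in the third.*

*Proof.* On a bounded interval, $|t|$ is approximated within $Ce^{-c\sqrt K}$ by combinations of $K$ dilations $\varphi(\sigma t)$, $\sigma\ge0$. For the Matérn kernel, $K=2$ already gives arbitrary accuracy. For the Gaussian, the estimate is classical (compare [4]) and follows from
$$|t|=\frac1{2\sqrt\pi}\int_{\mathbb R}\big(1-e^{-t^2e^y}\big)e^{-y/2}\,dy .$$
Indeed, for $|t|\le1$ the integrand is holomorphic in $|\operatorname{Im}y|<\pi/2$ and bounded there by $2e^{-|\operatorname{Re}y|/2}$. The trapezoidal rule with step $h$ and $K-1$ nodes thus has error $O(e^{-c/h}+e^{-cKh})$ [17]. Take $h=K^{-1/2}$.

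Together with Lemma 3, this proves case 2. For $|t|\le A$ we have $2t_+=|t|+|t+A|-|A|$, which proves case 1. It also reduces case 3 to three functions of the form $|\ell|$ with $\ell$ affine.

Choose an affine $\lambda$ with $\lambda(z_1)=0$ and $\lambda(z_2)=1$. For large $A'$, the polynomials
$$q_1=\lambda^2(A'+3-2\lambda),\quad q_2=(1-\lambda)^2(A'+1+2\lambda),\quad q_3=A'\lambda^2,\quad q_4=A'(1-\lambda)^2$$
are nonnegative on $\Omega$, and $q_1+q_2-q_3-q_4=1$. With $y_k=\ell q_k$ we get
$$|\ell|=|y_1|+|y_2|-|y_3|-|y_4|.$$

Each $y_k$ is a polynomial of degree at most four in two linear forms $\xi,\eta$. It is therefore a sum of five polynomials of degree at most four in $\xi+j\eta$, $0\le j\le4$. By Lemma 3, it is approximated arbitrarily well by 25 neurons of the first layer. Each $y_k$ also vanishes at a center $z_i$, so the second layer can approximate $\varphi(\sigma(y_k-y_k(z_i)))=\varphi(\sigma y_k)$ for every $\sigma$. In total we use $300$ neurons in the first layer and $12K$ in the second. ∎

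## 4 Proof of the lower bound

We split a network into neurons whose level sets are nearly parallel to $\{\nu\cdot x=b\}$ and the remaining, tilted ones. The first group is smooth near this hyperplane, because its neurons are centered elsewhere. The second group becomes smooth after averaging along the hyperplane. Both statements must be made quantitative, with losses of at most $C^n$.

### 4.1 A univariate estimate

The following proposition is proved in Appendix A.

**Proposition 7 (Heat flow with few sign changes).** *Let $v$ be a smooth real solution of $v_\tau+v_{tt}=0$ on $[-2,2]\times[0,\infty)$. Suppose that each $v(\cdot,\tau)$ has at most $N\ge1$ sign changes. Then $G=v(\cdot,0)$ satisfies*
$$\max_{|t|\le1}|G^{(N)}(t)|\le(CN)^N\|G\|_{L^1(-2,2)}$$
*with an absolute constant $C$.*

**Lemma 8 (Sums without nearby centers).** *Let $G$ be a real polynomial of degree less than $2n$, plus a real linear combination of either*

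1. *at most $n$ Gaussians of arbitrary widths, centered outside $[-2,2]$, or*
2. *at most $2n$ real exponentials.*

*Then $\max_{|t|\le1}|G^{(4n)}(t)|\le(Cn)^{4n}\|G\|_{L^1(-2,2)}$.*

*Proof.* Let $\Gamma(t,\tau)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)}$ for $\tau>0$, and $\Gamma=0$ for $\tau\le0$. We obtain $v$ from $G$ by the replacements
$$P\mapsto e^{-\tau\partial_t^2}P,\qquad \Gamma(t-\xi_j,\tau_j)\mapsto\Gamma(t-\xi_j,\tau_j-\tau),\qquad e^{\mu t}\mapsto e^{\mu t-\mu^2\tau}.$$
Since $|\xi_j|>2$, this is a smooth solution on $[-2,2]\times[0,\infty)$. Each slice has the same form as $G$. By Proposition 7, it suffices to show that such a function has at most $4n$ sign changes. In the exponential case this follows from Rolle's theorem.

In the Gaussian case we use the variation diminishing property [12]. It states that if $\mathbb R$ splits into $N+1$ consecutive intervals, possibly single points, on each of which a measure of polynomial growth has constant sign, then its convolution with a Gaussian has at most $N$ sign changes.

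We claim that $k$ Gaussians plus a polynomial of degree less than $2n$ have at most $2k+2n-1$ sign changes on $\mathbb R$. This is clear for $k=0$. Otherwise, let the smallest parameter $\tau_j$ occur $l$ times. The function is then the convolution of $\Gamma(\cdot,\tau_j)$ with a sum of $l$ point masses, $k-l$ Gaussians and a polynomial of the same degree. Each point mass adds at most two intervals of constant sign, and the claim follows by induction. ∎

### 4.2 Separation of directions

Assume the setting of Theorem 2(b). In the rest of this section, constants depend only on $d$ and $r_0$. Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $\nu^\perp$, and use the coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ given by
$$x=x_0+\frac\delta8\,t\,\nu+\frac{r_0}{8\sqrt d}\sum_ly^{(l)}e_l .$$
If $d=1$, the variable $y$ is absent and $\Delta_y=0$.

Put $B_k=[-k,k]^d$. The box $B_3$ corresponds to a subset of $B(x_0,r_0)\cap\{|\nu\cdot x-b|\le\delta\}$. The coordinates $(t_i,y_i)$ of the centers satisfy
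$$|t_i|\ge8,\qquad |y-y_i|\le Y:=8d/r_0+2\sqrt d\quad\text{for }y\in[-2,2]^{d-1}.\tag{2}$$
Let $\gamma=1/(2Y^2)$.

Let $s\in\mathcal F_{1,w}(Z)$ satisfy $|s|\le1$ on $B_3$. After adding zero neurons, we can write $s=\sum_{j=1}^nh_j$ with
$$h_j(t,y)=\sum_i\alpha_{ij}\,\varphi\big(\sigma_j\,\omega_j\cdot(t-t_i,y-y_i)\big),\qquad \sigma_j\ge0,\quad|\omega_j|=1 .$$
Let $\lambda_j\in[0,1]$ be the squared length of the $y$-component of $\omega_j$, and write $\Delta=\partial_t^2+\Delta_y$. In the sense of distributions on $\mathbb R^d$,
$$\Delta_yh_j=\lambda_j\Delta h_j,\qquad\partial_t^2h_j=(1-\lambda_j)\Delta h_j.\tag{3}$$

**Lemma 9 (Direction filters).** *There are $\theta\in[\gamma/2,\gamma]\setminus\{\lambda_1,\dots,\lambda_n\}$ and real polynomials $p_0,p_1,p_2$ of degree less than $n$, with absolute coefficient sums at most $C^n$, such that*
$$(p_0,p_1,p_2)(\lambda_j)=\begin{cases}\big(1,\ (1-\lambda_j)^n,\ 0\big),&\lambda_j<\theta,\\ \big(0,\ 0,\ (1-\lambda_j)^{2n}\lambda_j^{-n}\big),&\lambda_j>\theta.\end{cases}$$

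*Proof.* Let $Q(\zeta)=\prod_j(\zeta-\lambda_j)$. By Chebyshev's bound for monic polynomials, $|Q(\theta)|\ge(\gamma/8)^n$ for some $\theta\in[\gamma/2,\gamma]$. Then $|Q|\ge(\gamma/8)^n$ on both circles $|\zeta|=\theta$ and $|\zeta|=2$. Define
$$p(\lambda)=\frac1{2\pi i}\int_{\partial U}\frac{a(\zeta)}{Q(\zeta)}\,\frac{Q(\zeta)-Q(\lambda)}{\zeta-\lambda}\,d\zeta .$$
For $p_0$ and $p_1$, take $U=\{|\zeta|<\theta\}$ with $a=1$ and $a=(1-\zeta)^n$. For $p_2$, take $U=\{\theta<|\zeta|<2\}$ with $a=(1-\zeta)^{2n}\zeta^{-n}$.

Cauchy's formula gives the stated values, and the coefficients are real by symmetry. On $\partial U$ we have $|a/Q|\le C^n$. The difference quotient is a polynomial in $\lambda$ with absolute coefficient sum at most $n3^{n-1}$. ∎

We call $s_1=\sum_{\lambda_j<\theta}h_j$ the *aligned* part of $s$, and $s_2=s-s_1$ its *tilted* part. For $p=\sum_kc_k\lambda^k$, put $p[D]=\sum_kc_k\Delta_y^k\Delta^{n-k}$. By (3), $p[D]h_j=p(\lambda_j)\Delta^nh_j$. Hence
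$$\Delta^ns_1=p_0[D]s,\qquad\partial_t^{2n}s_1=p_1[D]s,\qquad\partial_t^{4n}s_2=\Delta_y^n\,p_2[D]s.\tag{4}$$
The symbols of the operators $p_k[D]$ are bounded by $C^n|\xi|^{2n}$.

The two parts can be arbitrarily large even though $s$ is bounded. The next lemma shows that, up to an error $C^n$, only polynomials in $t$ cancel between them.

**Lemma 10 (Stable separation).** *There is a function $P(t,y)$, which for almost every $y$ is a polynomial in $t$ of degree less than $2n$, such that $\|s_1-P\|_{L^2(B_2)}\le C^n$.*

*Proof.* Let $S$ and $T$ be the Fourier multipliers with symbols
$$m(\xi)=\frac{\sin(|\xi|/(3n))}{|\xi|/(3n)}\qquad\text{and}\qquad\frac{m(\xi)-1}{|\xi|^2},$$
so that $1-S=\Delta T$. Both symbols are entire and bounded by $Ce^{|\operatorname{Im}\xi|/(3n)}$. By the Paley–Wiener–Schwartz theorem [10], $S$ and $T$ are convolutions with distributions supported in the ball of radius $1/(3n)$. In particular, they act on all distributions.

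Expanding $(X+(1-X))^{3n}$ gives
$$1=X^{2n}A_1(X)+(1-X)^nA_2(X),$$
where $\deg A_1\le n$, $\deg A_2\le2n$, and $|A_1|,|A_2|\le27^n$ on $[-1,1]$. Accordingly, $s_1=u_1+u_2$ with $u_1=S^{2n}A_1(S)s_1$. By (4),
$$\partial_t^{2n}u_1=S^{2n}A_1(S)\,p_1[D]s,\qquad u_2=T^nA_2(S)\,p_0[D]s .$$

Since $|m|\le\min(1,3n/|\xi|)$, the two operators applied to $s$ have symbols bounded by $C^nn^{2n}$ and $C^n$. Their kernels are supported in the unit ball, so in the interior of $B_2$ we may replace $s$ by $s\mathbf 1_{B_3}$. Plancherel's theorem gives
$$\|\partial_t^{2n}u_1\|_{L^2(B_2)}\le C^nn^{2n},\qquad\|u_2\|_{L^2(B_2)}\le C^n .$$
Let $P$ be the Taylor polynomial of $u_1$ in $t$ at $t=0$, of degree $2n-1$. The integral remainder has $L^2(B_2)$ norm at most $2^{2n}C^nn^{2n}/(2n)!$, which is again of the form $C^n$. ∎

### 4.3 Averaging along the hyperplane

We need a smooth probability density $\chi$, supported in $[-1,1]^{d-1}$, with
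$$\|\Delta_y^l\chi\|_\infty\le C^nn^{2l}\qquad(0\le l\le2n).\tag{5}$$
To construct it, scale a fixed smooth density on $[-1,1]^{d-1}$ by the factor $1/(4n+1)$ and convolve $4n+1$ copies. Placing each derivative on a different copy gives (5). We write $\bar u(t)=\int u(t,y)\chi(y)\,dy$.

**Lemma 11 (Averaged networks).** *There is $\rho=\rho(d,r_0)\in(0,1]$ such that every $s\in\mathcal F_{1,w}(Z)$ satisfies*
$$E_{4n}(\bar s;[-\rho,\rho])\le2^{-n}\|s\|_{L^\infty(B_3)} .$$

*Proof.* By homogeneity, assume $|s|\le1$ on $B_3$, and let $0<\rho\le1$.

1. *Aligned part.* Fix $y\in[-2,2]^{d-1}$. By (2), each kernel term of an aligned neuron is either constant or centered at a value of $t$ within distance $Y\sqrt{\gamma/(1-\gamma)}\le1$ of some $t_i$. This value lies outside $[-2,2]$. On $[-2,2]$, the function $s_1(\cdot,y)$ is therefore a constant plus at most $wM=n$ such Gaussians, or a combination of at most $2w=2n$ exponentials.

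   Apply Lemma 8 to $s_1(\cdot,y)-P(\cdot,y)$ and integrate against $\chi$. Lemma 10 and (5) give $|\bar s_1^{(4n)}|\le C^nn^{4n}$ on $[-1,1]$. By Taylor's formula,
$$E_{4n}(\bar s_1;[-\rho,\rho])\le C^n\rho^{4n}.$$

2. *Tilted part.* The last identity in (4) has the form
$$\partial_t^{4n}s_2=\sum_{l=0}^nc_l\,\partial_t^{2l}\Delta_y^{2n-l}s,\qquad\sum_l|c_l|\le C^n .$$
Thus $\bar s_2^{(4n)}=\sum_lc_lF_l^{(2l)}$ as distributions, where $F_l(t)=\int s(t,y)\,\Delta_y^{2n-l}\chi(y)\,dy$. By (5), $|F_l|\le C^nn^{4n-2l}$ on $[-1,1]$.

   Let $\mathcal I$ denote integration from $0$. Then $\bar s_2-\sum_lc_l\mathcal I^{4n-2l}F_l$ is a polynomial of degree less than $4n$. With $k=4n-2l\ge2n$, we have on $[-\rho,\rho]$
$$|\mathcal I^kF_l|\le C^n\rho^k\,n^k/k!\le C^ne^n\rho^{2n}.$$

Together, $E_{4n}(\bar s;[-\rho,\rho])\le(C\rho^2)^n$. Choose $\rho$ with $C\rho^2\le\frac12$. ∎

*Proof of Theorem 2(b).* On $[-\rho,\rho]$, the function $\bar f(t)$ equals $g(b+\delta t/8)$ plus an affine function. For any $s\in\mathcal F_{1,w}(Z)$, Lemma 11 gives
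$$E_{4n}(\bar f;[-\rho,\rho])\le\|f-s\|_\infty+2^{-n}\big(\|f\|_{L^\infty(B_3)}+\|f-s\|_\infty\big).$$
Take the infimum over $s$ and put $\kappa=\rho/8$. ∎

## 5 Conclusion and Outlook

Universality with two centers extends to all nonconstant continuous positive definite radial kernels. Its efficiency is limited, however. For the Gaussian and the basic Matérn kernel, the flat limit already attains the best algebraic order for ridge singularities that miss the centers. With a fixed number of centers, a shallow SDKN can therefore need exponentially more neurons than an ordinary network with the same activation. A second activation layer removes this loss for ReLU neurons.

For the Matérn kernel, the dependence on both $w$ and $M$ is sharp. For the Gaussian, we have determined the order in $w$ but not in $M$, and it remains open whether $M^2$ can be replaced by $M$ in Theorem 5. We have also not tracked the dependence of the constants on $d$.

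## A Further proofs

We prove Proposition 7. All constants in this appendix are absolute, and $x,y$ are real variables.

### A.1 A Harnack inequality with sign changes

**Lemma 12 (Global step).** *Let $g\in C_c(\mathbb R)$ have at most $N\geq 1$ sign changes, and let $U(\cdot,t)=\Gamma(\cdot,t)*g$. Let $h>0$ and $r=\sqrt{Nh}$, and let $J\subset[-2r,2r]$ be a closed interval of length $r$. Then*
$$|U(0,h)|\le e^{35N}\max_J|U(\cdot,2h)|.$$

*Proof.* By scaling, assume $h=1/N$ and $J=[a,a+1]\subset[-2,2]$. Let $m$ be the maximum on the right. Put $\ell=y/4$ and $q=e^\ell/(1+e^\ell)\in(0,1)$, and define
$$d\mu=\sqrt{N/(8\pi)}\;e^{Na\ell-2N\ell^2}(1-q)^{-N}g(y)\,dy,\qquad H(q)=(1-q)^Ne^{-Na\ell-2N\ell^2}.$$
For $x_k=a+k/N$, $0\le k\le N$, direct substitution gives
$$U(0,h)=\sqrt2\int H\,d\mu,\qquad U(x_k,2h)=e^{-Nx_k^2/8}\int q^k(1-q)^{N-k}d\mu .$$

1. *Moments.* Choose $q_1<\dots<q_p$ in $(0,1)$, $p\le N$, such that $\pi_p\,d\mu$ has constant sign, where $\pi_j=\prod_{i\le j}(q-q_i)$. We have $q-q_i=(1-q_i)q-q_i(1-q)$ and $1=q+(1-q)$. So each $\pi_j$ is a combination of the $q^k(1-q)^{N-k}$ with absolute coefficient sum at most $2^N$. Hence
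$$\Big|\int\pi_j\,d\mu\Big|\le2^Ne^{N/2}m\qquad(0\le j\le p).$$

2. *Derivatives of $H$.* Consider the complex disc about $q$ of radius $q(1-q)/2\ge e^{-|\ell|}/8$. On it, $|1-\zeta|\le1$, and $\log(\zeta/(1-\zeta))$ differs from $\ell$ by less than $2$. Thus $|H(\zeta)|\le\exp(N(-2\ell^2+10|\ell|+12))$. For $j\le N$, Cauchy's estimate gives
$$|H^{(j)}(q)|/j!\le\big(8e^{-2\ell^2+11|\ell|+12}\big)^N\le e^{30N}.$$

3. *Interpolation.* Newton's formula reads
$$H(q)=\sum_{j<p}H[q_1,\dots,q_{j+1}]\,\pi_j(q)+H[q_1,\dots,q_p,q]\,\pi_p(q).$$
All divided differences are bounded by $e^{30N}$. Since $\pi_p\,d\mu$ has constant sign, step 1 also controls the integral of the last term. Therefore
$$|U(0,h)|\le\sqrt2\,(N+1)\,e^{30N}2^Ne^{N/2}m\le e^{35N}m .\qquad∎$$

Call $v$ *admissible* on an interval $K$ if it is a smooth real solution of $v_\tau+v_{xx}=0$ on $K\times[0,\infty)$ and each $v(\cdot,\tau)$ has at most $N$ sign changes. This property is preserved by restriction and by parabolic scaling.

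**Lemma 13 (Local step).** *Let $v$ be admissible on $[x-R,x+R]$. Let $0<h\le\tau$ and $r=\sqrt{Nh}\le R/4$. Suppose that $|v|\le e^{R^2/(32h)}$ on $[x-R,x+R]\times[\tau-h,\tau+h]$. Then every closed interval $J\subset[x-2r,x+2r]$ of length $r$ satisfies*
$$1+|v(x,\tau)|\le e^{40N}\Big(1+\max_J|v(\cdot,\tau-h)|\Big).$$

*Proof.* Put $A=e^{R^2/(32h)}$. The function $u(y,t)=v(x+y,\tau+h-t)$ solves the forward heat equation for $|y|\le R$ and $0\le t\le2h$. Extend $u(\cdot,0)$ by $u(\pm R,0)(R+1-|y|)_+$ for $\pm y>R$. This creates no new sign changes. Let $U$ be the heat flow of the extension.

The difference $u-U$ vanishes at $t=0$ and is bounded by $2A$ at $y=\pm R$. By the maximum principle,
$$|u-U|\le2Ae^{\lambda^2t}\big(e^{\lambda(y-R)}+e^{-\lambda(y+R)}\big)\qquad(\lambda>0).$$
Taking $\lambda=R/(8h)$ gives $|u-U|\le4$ for $|y|\le R/2$ and $t\le2h$. Lemma 12 now yields
$$|v(x,\tau)|\le4+e^{35N}\Big(4+\max_J|v(\cdot,\tau-h)|\Big),$$
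which implies the claim. ∎

### A.2 Growth and derivative estimates

**Lemma 14 (Growth).** *If $v$ is admissible on $[-1,1]$ and $|v(\cdot,0)|\le1$, then $|v|\le e^{CN}$ on $[-\frac12,\frac12]\times[0,c/N]$.*

*Proof.* Let $T=c_0/N$ with $c_0=1/(160\cdot2048)$. For $0<\eta\le\frac12$, put
$$Q_\eta=[-1+\eta,1-\eta]\times[0,(1-\eta)T],\qquad\Lambda(\eta)=\log\max\Big(e,\max_{Q_\eta}|v|\Big).$$
The function $\Lambda$ is continuous and bounded, so $\eta^2\Lambda(\eta)$ attains its maximum. Fix a maximizer $\eta$ and write $\Lambda=\Lambda(\eta)$. Then $|v|\le e^{4\Lambda}$ on $Q_{\eta/2}$. It suffices to prove $\eta^2\Lambda\le C_0N$ for a large absolute constant $C_0$. Suppose that this fails.

1. *Step sizes.* Put
$$(R_1,h_1)=\Big(\frac\eta2,\frac{\eta^2}{512\Lambda}\Big),\qquad(R_2,h_2)=\Big(\frac14,\frac1{2048\Lambda}\Big).$$
Then $R_i^2/(32h_i)=4\Lambda$. For large $C_0$ we also have $\sqrt{Nh_i}\le R_i/4$ and $h_1\le h_2\le\eta T/2$.

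2. *A chain to $\tau=0$.* Start at any $(x,\tau)\in Q_\eta$ with $\tau>0$. If $|x|>\frac12$, use $R_1$ and $h=\min(h_1,\tau)$, and let $J$ consist of the points at distance between $r$ and $2r$ from $x$ in the direction of the origin. If $|x|\le\frac12$, use $R_2$ and $h=\min(h_2,\tau)$, and choose $J\subset[-\frac12,\frac12]$ containing $x$.

   In both cases the box in Lemma 13 lies in $Q_{\eta/2}$, so that lemma applies. Move to a maximizer of $|v|$ on $J\times\{\tau-h\}$. The new point lies in $Q_\eta$, and we repeat until $\tau=0$.

3. *Counting steps.* There are at most $(Nh_1)^{-1/2}$ full steps of the first kind, at most $T/h_2$ full steps of the second kind, and at most one shortened step. Hence, on $Q_\eta$,
$$\log(1+|v|)\le\log2+40N\Big(1+\frac1\eta\sqrt{\frac{512\Lambda}N}+\frac{2048c_0\Lambda}N\Big)\le\Big(\frac{41}{C_0}+40\sqrt{\frac{512}{C_0}}+\frac14\Big)\Lambda .$$

For large $C_0$ the right side is less than $\Lambda$. Since $\Lambda>1$, we have $\max_{Q_\eta}|v|=e^\Lambda$, a contradiction. ∎

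*Proof of Proposition 7.* The interior gradient estimate for the heat equation bounds $|v_x(x,\tau)|$ by $C/\eta$ times the maximum of $|v|$ on $[x-\eta,x+\eta]\times[\tau,\tau+\eta^2]$. Apply it $k\le N$ times inside the box of Lemma 14, with $\eta$ a small multiple of $1/N$. After rescaling, we obtain
$$|G^{(k)}(x)|\le e^{CN}(CN/r)^k\|G\|_{L^\infty(x-r,x+r)}\qquad\text{whenever }[x-r,x+r]\subset[-2,2].\tag{6}$$

It remains to pass to the $L^1$ norm, and we may assume $G\ne0$. Let $x_*$ maximize $(2-|x|)|G(x)|$, and put $a=2-|x_*|$. Then $|G|\le2|G(x_*)|$ within distance $a/2$ of $x_*$. By (6), $|G'|\le e^{CN}|G(x_*)|/a$ within distance $a/4$ of $x_*$. So $|G|\ge|G(x_*)|/2$ on an interval of length at least $ae^{-CN}$. It follows that
$$\|G\|_{L^\infty(-3/2,3/2)}\le2a|G(x_*)|\le e^{CN}\|G\|_{L^1(-2,2)} .$$
Now (6) with $k=N$ and $r=\frac12$ proves the proposition. ∎
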